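\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\swapop}{\mathrm{SWAP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{A square-root law for distributed quantum estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two laboratories hold copies of unknown states $\rho,\sigma$ on $\CC^d$ and can exchange only classical messages. Anshu, Landau and Liu proved that estimating $\Tr(\rho\sigma)$ then takes $\Theta(\max\{1/\eps^2,\sqrt d/\eps\})$ copies, and asked what happens for other tasks. We show that the square root is universal. Any decision or estimation task on states of rank at most $r$ that takes $m$ copies with a quantum channel takes $O(m\sqrt{rd})$ copies without one. Each laboratory sends a single message, and its measurement does not depend on the task. The factor $\sqrt{rd}$ is quadratically smaller than the one given by tomography, and it is optimal for every rank, even against interactive protocols. For bilinear functions the rank plays no role: $\Tr(W\rho\otimes\sigma)$ can be estimated with $O(\max\{1/\eps^2,\sqrt d/\eps\})$ copies whenever $\|W\|\le1$, so the inner product is the hardest such function. We also determine the sample complexity of each individual $W$, up to a polynomial, by a metric entropy. Finally, we show that interaction never saves more than a polynomial in the numbers of copies and qubits, whereas local multi-copy measurements can save an exponential factor.
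\end{abstract}

\section{Introduction}

Suppose that Alice can prepare an unknown state $\rho$ on $\CC^d$ and Bob can prepare an unknown state $\sigma$. They want to learn some property of the pair, and they know a measurement on $\rho^{\otimes m}\otimes\sigma^{\otimes m}$ that would reveal it. However, their devices have no quantum link, so they are confined to local operations and classical communication (LOCC). How many more copies do they need?

The question comes from cross-platform verification. Anshu, Landau and Liu~\cite{ALL22} answered it for the SWAP test: estimating $\Tr(\rho\sigma)$ within $\eps$ takes $\Theta(\max\{1/\eps^2,\sqrt d/\eps\})$ copies, and neither interaction nor multi-copy measurements change this rate. They asked whether the rate, and its independence of the model, are peculiar to the inner product. They also asked which property of an observable $W$ governs the cost of estimating $\Tr(W\rho\otimes\sigma)$.

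Two general methods were available for removing a quantum channel. Circuit cutting~\cite{PHOW20} has an overhead of $d^{O(m)}$. Tomography to infidelity $O(1/m)$ uses $O(mrd)$ copies of a state of rank $r$~\cite{PSTW25}. We determine the optimal overhead.

\begin{theorem*}[Main result]
Let $M$ be any observable with $\|M\|\le 1$, and let $\rho,\sigma$ have rank at most $r$. Then $\Tr(M\rho^{\otimes m}\otimes\sigma^{\otimes m})$ can be estimated within $\eps$ by simultaneous message passing from
\[
k=O\left(m\cdot\max\left\{\frac1{\eps^2},\frac{\sqrt{rd}}{\eps}\right\}\right)
\]
copies, using measurements that do not depend on $M$. Conversely, for every rank $r$ and all large $m$, there is a task that can be solved with $m$ copies and a quantum channel, but that requires $\Omega(m\sqrt{rd})$ copies under LOCC.
\end{theorem*}

For pure states, Alice and Bob perform the same measurement as in~\cite{ALL22}, and only the classical post-processing is new. We complement the theorem in three directions, one for each of the remaining questions above.

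\begin{itemize}
\item \emph{The inner product is the hardest bilinear function.} When $m=1$, one exchange of messages removes the dependence on the rank. Every $W$ with $\|W\|\le1$ can be estimated on arbitrary mixed states at the rate of the inner product, with no logarithmic loss (Theorem~\ref{thm:bilinear}).

\item \emph{Metric entropy decides which observables are easy.} Up to a polynomial, the cost of $W$ is the logarithm of the number of Bob's states that $W$ can tell apart. Moreover, any interactive protocol for a decision problem with $k$ copies can be replaced by simultaneous messages with $O(k^4\log^3d)$ copies (Theorem~\ref{thm:entropy}). Thus independence of the communication model is a general phenomenon, up to polynomials.

\item \emph{Independence of the measurement model is not general.} There is a bounded $W$ that takes $O(\log^3d)$ copies with local multi-copy measurements and $d^{\Omega(1)}$ copies with single-copy measurements (Theorem~\ref{thm:separation}).
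\end{itemize}

To our knowledge, square-root bounds in the distributed setting were known only for particular functions. Besides the inner product, these include $|\bra\psi T\ket\phi|^2$ for pure states~\cite{AS24} and the moments $\Tr((\rho\sigma)^t)$ of fixed order~\cite{Liu26}. The closest single-system result is due to Grier, Pashayan and Schaeffer~\cite{GPS24}, who estimate a bounded one-copy observable from the outcome of the same measurement on $O(\sqrt d/\eps+1/\eps^2)$ copies of a pure state. It was extended to mixed states in~\cite{PSW25,PSTW25}. Our main result handles arbitrary entangled observables on any number of copies of two states, at a cost linear in that number. Earlier work related to Theorem~\ref{thm:entropy} is discussed in Section~\ref{sec:overviewentropy}.

\section{Overview}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. Throughout, $d\ge2$, numbers of copies are positive integers, $\eps\in(0,1)$, and $C$ is a sufficiently large absolute constant. For a Hermitian $W$ on $A\otimes B$, let $W^\Gamma$ be its partial transpose, and let
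\[
W_\sigma=\Tr_B\big(W(I\otimes\sigma)\big),\qquad W^\rho=\Tr_A\big(W(\rho\otimes I)\big).
\]

\begin{definition}[Tasks and models]
A decision problem consists of two disjoint sets of pairs $(\rho,\sigma)$. An estimation task asks for a real function of $(\rho,\sigma)$ within a given error. A protocol uses $k$ copies of each state, and must succeed with probability at least $2/3$ on every allowed pair.

A \emph{joint} protocol is an arbitrary measurement of $\rho^{\otimes k}\otimes\sigma^{\otimes k}$. In \emph{simultaneous message passing} (SMP), each party measures its own copies and sends the outcome to a referee. An LOCC protocol is \emph{single-copy} if each step measures one copy and discards it, using a POVM that may depend on all earlier outcomes of both parties.
\end{definition}

\subsection{One measurement for every task}

The \emph{standard POVM} on the symmetric subspace $\vee^n\CC^D$ is $\{\binom{D+n-1}{n}\ket u\bra u^{\otimes n}\,du\}$, where $du$ is the uniform measure on unit vectors. Alice and Bob apply it to random purifications of their states.

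\begin{theorem}\label{thm:main}
Let $k\ge Cm\max\{1/\eps^2,\sqrt{rd}/\eps\}$. There is a measurement on $k$ copies, depending only on $k,d,r$, with the following property. For every Hermitian $M$ with $\|M\|\le1$, the referee can compute from the two outcomes a number within $\eps$ of $\Tr(M\rho^{\otimes m}\otimes\sigma^{\otimes m})$ with probability at least $0.9$, for all $\rho,\sigma$ of rank at most $r$.
\end{theorem}

A Poisson number of copies of a pure state is a coherent state with a random phase. In this picture, the referee sees the amplitude $\beta\in\CC^N$ of the coherent state that he would like to measure, where $N=2rd$, corrupted by Gaussian noise of variance $\eta=2m/k$ per coordinate. Preparing the observed state would introduce $N\eta$ spurious particles, and making this small is tomography. The referee instead evaluates $M$ on a displaced thermal operator with \emph{negative} occupation number. This operator has trace norm about $e^{2N\eta}$, so the usual bound for quasiprobability estimators is useless here. For one choice of the occupation number, however, its second moment is exactly
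\begin{equation}\label{eq:key}
(\sqrt\tau\otimes\sqrt\tau)\,\swapop ,
\end{equation}
where $\tau$ is a genuine state with only about $N\eta^2$ spurious particles. This is the source of the square root.

The matching lower bound hides a pure state of dimension about $rd$ inside a mixed state of rank $r$, in a way that can be undone locally.

\begin{theorem}\label{thm:lower}
Let $1\le r\le d/2$, $d\geq C$ and $m\ge Cr^2$. Some decision problem on states of rank at most $r$ has a joint protocol with $m$ copies, while every LOCC protocol for it uses $\Omega(m\sqrt{rd})$ copies.
\end{theorem}

For $r>d/2$, the case $\lfloor d/2\rfloor$ gives the same bound up to a constant.

\subsection{States of arbitrary rank}

When $m$ is small, the rank need not be paid for in full.

\begin{theorem}\label{thm:bilinear}
Let $W$ be Hermitian on $\CC^d\otimes\CC^{d'}$, where $\|W\|\le1$ and $d'$ is arbitrary. There is an LOCC protocol that estimates $\Tr(W\rho\otimes\sigma)$ within $\eps$, for all mixed states, from $O(\max\{1/\eps^2,\sqrt d/\eps\})$ copies.
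\end{theorem}

By the lower bound of~\cite{ALL22}, this is tight for $W=\swapop$. In the protocol, Alice sends a rough estimate of $\rho$ and Bob sends a rough estimate of $W_\sigma$. Each party then measures an observable built from the other's message. The errors of first order cancel, and only the product of the two errors remains. For general $m$ we prove a weaker bound.

\begin{theorem}\label{thm:mixed}
For $\|M\|\le1$ and states of any rank, $\Tr(M\rho^{\otimes m}\otimes\sigma^{\otimes m})$ can be estimated within $\eps$ by SMP from $O(m^2d^{2/3}/\eps^2)$ copies.
\end{theorem}

\subsection{The role of interaction and of multi-copy measurements}\label{sec:overviewentropy}

Let $k(W,\eps)$ be the LOCC sample complexity of estimating $\Tr(W\rho\otimes\sigma)$ within $\eps$.

\begin{definition}[Metric entropy]
$\mathcal H(W,\eps)$ is $\log_2$ of the largest number of states $\sigma_1,\sigma_2,\dots$ such that $\|W_{\sigma_i}-W_{\sigma_j}\|>\eps$ for all $i\ne j$.
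\end{definition}

At small constant $\eps$, this is $O(1)$ for a product observable and $\Theta(d)$ for $\swapop$.

\begin{theorem}\label{thm:entropy}
(a) A decision problem that has an LOCC protocol with $k$ copies, in any number of rounds, has an SMP protocol with $O(k^4\log^3d)$ copies.

(b) For every Hermitian $W$ on $\CC^d\otimes\CC^d$ with $\|W\|\le1$,
\[
\mathcal H(W,6\eps)\le \frac{C}{\eps^{3}}\big(k(W,\eps)\log d\big)^4,
\qquad
k(W,\eps)\le\frac{C}{\eps^{3}}\big(1+\mathcal H(W,\eps/4)\big)^3 .
\]
\end{theorem}

Both parts follow from a learning statement (Lemma~\ref{lem:learn}). If $M$ and $M^\Gamma$ are both bounded, then Bob can learn the whole matrix $M_\sigma$ in operator norm from polylogarithmically many copies.

For one-way LOCC measurements, small nets of this kind were constructed by Brand\~ao and Harrow~\cite{BH15}. Hasegawa et al.~\cite{HKLNW25} replace quantum messages by classical ones for one-way and restricted two-way LOCC. The recent de Finetti theorems for full LOCC~\cite{dF26a,dF26b} are closely related to Lemma~\ref{lem:learn} and may offer another route to it. Our proof does not use them. When $M$ is block diagonal on Alice's side, the lemma reduces to dimension-free shadow tomography, which is known~\cite{JHL26,GPSTW26}.

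The measurements in Lemma~\ref{lem:learn} act on many copies at once. As for single systems~\cite{CCHL21}, this is unavoidable.

\begin{theorem}\label{thm:separation}
For all large $d$ of the form $2^{5j}$, there is a $W$ on $\CC^d\otimes\CC^d$ with $0\le W\le I$ such that $\Tr(W\rho\otimes\sigma)$ can be estimated within $1/30$ by SMP from $O(\log^3d)$ copies, while single-copy LOCC protocols need $\Omega(d^{1/10}/\sqrt{\log d})$ copies.
\end{theorem}

\section{Discussion}

Theorem~\ref{thm:main} turns any algorithm for deciding or estimating a property of two states into a distributed algorithm.

\begin{corollary}\label{cor:tasks}
Consider states of rank at most $r$. A joint protocol with $m$ copies for a decision problem yields an SMP protocol with $O(m\sqrt{rd})$ copies. The same holds for estimation tasks, with error $\delta$ replaced by $5\delta/2$.
\end{corollary}

Since the measurement does not depend on the task, a laboratory can publish its outcomes before it knows what they will be compared with, or how. Taking medians over $O(\log L)$ repetitions answers any $L$ questions chosen independently of the data. The corollary makes no claim about sampling from the output distribution of a joint measurement.

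Two gaps remain. First, the worst-case cost at constant error is now known for all $m$ when the rank is constant, and for all ranks when $m=1$ or $m\ge Cr^2$. For a fixed $m\geq2$ and unrestricted rank, we only place it between $\sqrt d$ and $d^{2/3}$. We conjecture that $\sqrt d$ is correct up to logarithms, as it is for the moments in~\cite{Liu26}. Second, Theorem~\ref{thm:entropy} is a polynomial equivalence whose exponents we have not optimized. It would be interesting to know whether $k(W,\eps)$ is always close to the square root of the metric entropy.

\section{Simulating an arbitrary joint measurement}

\subsection{A second moment identity}

Let $\mathcal F=\bigoplus_{n\geq0}\vee^n\CC^N$ be the Fock space, with number operator $\hat n$, displacement operators $T(w)$, and coherent states $\ket w=T(w)\ket0$. We use two standard facts. A bounded operator is determined by its expectations in coherent states, and for $|t|\le1$,
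\begin{equation}\label{eq:coherent}
\bra\gamma t^{\hat n}\ket{\gamma'}=\exp\left(-\tfrac12|\gamma|^2-\tfrac12|\gamma'|^2+t\langle\gamma,\gamma'\rangle\right).
\end{equation}
Let $\mathcal N(\beta,\eta)$ be the distribution on $\CC^N$ with density $(\pi\eta)^{-N}e^{-|w-\beta|^2/\eta}$. Given $\eta>0$, let $a\in(0,1)$ solve $a/(1-a^2)=\eta$, so that $a\le\eta$. Define
\[
R(w)=(1+a)^N\,T(w)(-a)^{\hat n}T(w)^\dagger,\qquad \tau=(1-a^2)^Na^{2\hat n}.
\]
The operator $R(w)$ belongs to the family studied by Cahill and Glauber~\cite{CG69}. It is Hermitian, has trace $1$, and has a finite trace norm that does not depend on $w$. The operator $\tau$ is a state.

\begin{lemma}\label{lem:identity}
If $w\sim\mathcal N(0,\eta)$, then $\E R(w)\otimes R(w)=(\sqrt\tau\otimes\sqrt\tau)\,\swapop$.
\end{lemma}
\begin{proof}
We compare expectations in $\ket\gamma\ket{\gamma'}$. By Eq.~\eqref{eq:coherent},
\[
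\bra\gamma R(w)\ket\gamma=(1+a)^Ne^{-(1+a)|\gamma-w|^2}.
\]
Put $c=1/\eta+2(1+a)=(1+a)^2/a$. Completing the square in $w$, the left side has expectation
\begin{align*}
&\left(\frac{(1+a)^2}{\eta c}\right)^N\exp\left(-(1+a)(|\gamma|^2+|\gamma'|^2)+\frac{(1+a)^2}{c}|\gamma+\gamma'|^2\right)\\
&\qquad=(1-a^2)^N\exp\left(-|\gamma|^2-|\gamma'|^2+2a\,\mathrm{Re}\langle\gamma,\gamma'\rangle\right).
\end{align*}
The right side has expectation $(1-a^2)^N|\bra\gamma a^{\hat n}\ket{\gamma'}|^2$, which is the same number by Eq.~\eqref{eq:coherent}.
\end{proof}

\begin{lemma}\label{lem:gaussian}
Let $O$ be Hermitian on $\mathcal F$ with $\|O\|\le1$. For every $\beta\in\CC^N$,
\[
\E_{w\sim\mathcal N(\beta,\eta)}\big(\Tr(O R(w))-\bra\beta O\ket\beta\big)^2\le8\eta+4N\eta^2 .
\]
\end{lemma}
\begin{proof}
Let $X=T(\beta)^\dagger OT(\beta)-\bra\beta O\ket\beta I$. Then $\|X\|\le2$ and $\bra0X\ket0=0$. Write $w=\beta+g$. Since $R(w)=T(\beta)R(g)T(\beta)^\dagger$ and $\Tr R(g)=1$, the error equals $\Tr(XR(g))$. By Lemma~\ref{lem:identity}, its second moment is $\Tr(X\sqrt\tau X\sqrt\tau)$.

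Split off the vacuum, $\sqrt\tau=c_0\ket0\bra0+S$ with $c_0=(1-a^2)^{N/2}$. Then $0\le S\le aI$ and $\Tr S^2=1-c_0^2\le Na^2$. Therefore
\[
\Tr(X\sqrt\tau X\sqrt\tau)=2c_0\bra0XSX\ket0+\Tr(XSXS)\le8a+4Na^2.\qedhere
\]
\end{proof}

\subsection{Analysis of the estimation algorithm}

We use the random purification channel of Tang, Wright and Zhandry (\cite{TWZ25}; see also \cite[Theorem~1.1]{PSTW25}). For every $\rho$ of rank at most $r$, it maps $\rho^{\otimes n}$ to $\E_\psi\ket\psi\bra\psi^{\otimes n}$, where $\psi\in\CC^d\otimes\CC^r$ is a uniformly random purification of $\rho$.

Let $D=rd$ and $N=2D$, so that $\mathcal F=\bigoplus_{i,j}\vee^i\CC^D\otimes\vee^j\CC^D$. Define a block diagonal operator $\widetilde M$ on $\mathcal F$ as follows. If $i,j\ge m$, let $M$ act on the $\CC^d$ factors of the first $m$ particles of each party, and compress the result to $\vee^i\CC^D\otimes\vee^j\CC^D$. All other blocks are zero. Then $\|\widetilde M\|\le1$. Let $q=\Pr[\mathrm{Poisson}(m)\ge m]$. We have $q\ge1/2$, because $m$ is a median of this distribution.

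\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Alice draws $n\sim\mathrm{Poisson}(k/2)$, and aborts if $n>k$.
\item She applies the purification channel to $n$ copies and performs the standard POVM. The outcome is a unit vector $u\in\CC^D$ with a uniformly random phase.
\item She draws $s\sim\mathrm{Gamma}(n+D,1)$ and sends $z_A=\sqrt s\,u$. Bob obtains and sends $z_B$ in the same way.
\item The referee sets $\eta=2m/k$ and $w=\sqrt\eta\,(z_A,z_B)$, and returns $\hat f_M=q^{-2}\Tr(\widetilde MR(w))$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Chebyshev's inequality, an abort has probability at most $4/k$. It therefore suffices to analyze the ideal algorithm, which has unlimited copies and never aborts. The purifications $\psi,\phi$ can be taken to be independent of the Poisson variables, and we condition on them.

In the coordinates $z=\sqrt s\,u$, Lebesgue measure on $\CC^D$ is $\frac{\pi^D}{(D-1)!}s^{D-1}ds\,du$. Hence, given $n$, the density of $z_A$ is $\pi^{-D}e^{-|z|^2}|\langle z,\psi\rangle|^{2n}/n!$. Averaging over $n$ with $\lambda=k/2$ gives
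\[
\pi^{-D}e^{-|z|^2-\lambda}\sum_{n\ge0}\frac{\lambda^n|\langle z,\psi\rangle|^{2n}}{(n!)^2}
=\E_{\theta\sim[0,2\pi]}\pi^{-D}e^{-|z-\sqrt\lambda e^{i\theta}\psi|^2}.
\]
So, conditioned on two independent phases, $w\sim\mathcal N(\beta,\eta)$ with $\beta=\sqrt m\,(e^{i\theta}\psi,e^{i\theta'}\phi)$.

In the state $\ket\beta$, the particle numbers $i,j$ are independent $\mathrm{Poisson}(m)$ variables, and the $(i,j)$ component is proportional to $\psi^{\otimes i}\otimes\phi^{\otimes j}$. Thus $\bra\beta\widetilde M\ket\beta=q^2f_M$, where $f_M=\Tr(M\rho^{\otimes m}\otimes\sigma^{\otimes m})$. This value does not depend on the purifications or the phases. Lemma~\ref{lem:gaussian} gives
\begin{equation}\label{eq:mse}
\E(\hat f_M-f_M)^2\le16\,(8\eta+8D\eta^2)=\frac{256\,m}{k}+\frac{512\,rd\,m^2}{k^2},
\end{equation}
and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
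For a decision problem, estimate the acceptance probability within $1/10$.

For an estimation task and $o\in\delta\mathbb Z$, let $M_o$ be the POVM element for the event that the joint protocol's output is within $3\delta/2$ of $o$. Then $\sum_oM_o\le4I$. The estimator is linear in $M$. Applying Eq.~\eqref{eq:mse} to finite sums $\frac14\sum_o\pm M_o$ and averaging over independent signs, we see that $\E\sum_o(\hat f_{M_o}-f_{M_o})^2$ is at most $16$ times the right side of Eq.~\eqref{eq:mse}. With $k=Cm\sqrt{rd}$, all these errors are therefore below $1/6$ with probability at least $2/3$.

The referee outputs any $o$ with $\hat f_{M_o}\ge1/2$. The grid point nearest the true value qualifies, since it has $f_{M_o}\ge2/3$. A grid point farther than $5\delta/2$ from the true value does not, since it has $f_{M_o}\le1/3$.
\end{proof}

\section{Optimality of the overhead}

We start from the following lower bound.

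\begin{lemma}[{\cite[Section 5.3]{ALL22}}]\label{lem:all}
Let $\Omega$ be a unit vector orthogonal to a space $\mathcal K$ of dimension $D'$. Alice has copies of $\sqrt{1-\delta}\,e^{i\theta}\Omega+\sqrt\delta\,\Phi$ and Bob has copies of $\sqrt{1-\delta}\,e^{i\theta'}\Omega+\sqrt\delta\,\Phi'$. The phases are independent and uniform. The vectors $\Phi,\Phi'$ are uniformly random unit vectors in $\mathcal K$, and are either equal or independent. Deciding which, with success probability $0.99$ by LOCC, takes $\Omega(\sqrt{D'}/\delta)$ copies.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Work in $A\otimes E=\CC^d\otimes\CC^r$, and take
\[
\Omega=\frac1{\sqrt r}\sum_{i\le r}\ket i\ket i,\qquad
\mathcal K=\mathrm{span}\{\ket j:j>r\}\otimes\CC^r,\qquad \delta=\frac1t,
\]
where $t$ is an integer chosen below. Here $D'=r(d-r)\ge rd/2$. Let $\rho,\sigma$ be the states of Lemma~\ref{lem:all} with $E$ traced out. They have rank at most $r$.

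We first show that Alice can extract $\Phi$ from $t$ copies of $\rho$. She measures the total number of copies that lie in $\mathrm{span}\{\ket j:j>r\}$. The outcome is $1$ with probability $(1-1/t)^{t-1}\ge1/e$. In that case, up to a phase, the state on $A^tE^t$ is
\[
V\Phi=\frac1{\sqrt t}\sum_{s=1}^t\Omega^{\otimes(s-1)}\otimes\Phi\otimes\Omega^{\otimes(t-s)} .
\]

Apply the isometry $V$ to half of a maximally entangled state, whose other half is a reference $F$ of dimension $D'$. The position $s$ can be read from $A^t$, so tracing out $A^t$ removes the cross terms and leaves
\[
\omega=\frac1t\sum_{s=1}^t\xi_{FE_s}\otimes(I/r)^{\otimes(t-1)} .
\]
Here $\xi$ is the tensor product of $I/(d-r)$ and a maximally entangled state of Schmidt rank $r$. In particular, $\Tr_E\xi=I/D'$ and $\Tr\xi^2=1/(d-r)$.

Let $\omega_0$ be the maximally mixed state on $FE^t$. After subtracting $\omega_0$, the $t$ summands are orthogonal in the Hilbert--Schmidt inner product. Hence
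\[
\|\omega-\omega_0\|_1^2\le D'r^t\,\|\omega-\omega_0\|_2^2\le\frac{D'r^t}{t(d-r)r^{t-1}}=\frac{r^2}{t}.
\]
This is a special case of convex splitting~\cite{ADJ17}. By Uhlmann's theorem, some channel acting only on $A^t$ inverts $V$ with entanglement fidelity at least $1-r/\sqrt t$. Its average fidelity on a uniformly random $\Phi$ is at least as large.

In the joint protocol, each party processes a constant number of blocks of $t$ copies, enough to obtain $20$ decoded states except with probability $10^{-4}$. They perform $20$ SWAP tests and answer ``equal'' if all pass. With perfect decoding, the tests err with probability at most $2^{-20}+1/D'$. We can choose $t=\Theta(m)$ so that at most $m$ copies are used. Since $m\ge Cr^2$ and $d\geq C$, the average error in each case is at most $10^{-3}$.

Define the decision problem to consist of the pairs of rank at most $r$ on which this protocol answers ``equal'', respectively ``independent'', with probability at least $2/3$. By Markov's inequality, the random input lies in the correct set with probability at least $0.997$. Suppose that an LOCC protocol solves this problem with $k$ copies. Ignoring $E$ and repeating it a constant number of times solves the problem in Lemma~\ref{lem:all}. Hence $k=\Omega(t\sqrt{D'})=\Omega(m\sqrt{rd})$.
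\end{proof}

\section{Estimation on states of arbitrary rank}

\subsection{The pretty good measurement}

For a finite ensemble $(p_x,\omega_x)$ with average state $S$, the pretty good measurement has elements $S^{-1/2}p_x\omega_xS^{-1/2}$. Its near-optimality for squared error is known~\cite{MLMW25}, and it is used for shadow tomography in~\cite{GPSTW26}. We include a short proof of the form that we need.

\begin{lemma}\label{lem:pgm}
Let $x'$ be the outcome of the pretty good measurement on $\omega_x$, where $x\sim p$. Then $(x,x')$ and $(x',x)$ have the same distribution. For any operator $G$, the numbers $g_x=\Tr(G\omega_x)$ satisfy
\[
\E|g_x-g_{x'}|^2\le\E\Big[\Tr\big(\omega_x(G^\dagger G+GG^\dagger)\big)-2|g_x|^2\Big].
\]
\end{lemma}
\begin{proof}
Both sides are additive over the Hermitian and anti-Hermitian parts of $G$, so assume that $G$ is Hermitian. Let
\[
K=\sum_x\ket x\otimes\sqrt{p_x\omega_x},\qquad g=\sum_xg_x\ket x\bra x\otimes I .
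\]
The right side of the claim is $2\|gK-KG\|_2^2$. We have $K^\dagger K=S$ and $\sqrt{KK^\dagger}=KS^{-1/2}K^\dagger$. The squared Hilbert--Schmidt norm of the $(x,x')$ block of this Hermitian matrix is the probability of $(x,x')$. This proves the symmetry, and shows that the left side is $\|[g,\sqrt{KK^\dagger}]\|_2^2$.

Now let $X=\left(\begin{smallmatrix}0&K\\K^\dagger&0\end{smallmatrix}\right)$ and $Y=g\oplus G$. In an eigenbasis of $X$, the inequality $\big||s|-|t|\big|\le|s-t|$ gives $\|[Y,|X|]\|_2\le\|[Y,X]\|_2$. Since $|X|=\sqrt{KK^\dagger}\oplus\sqrt S$ and $\|[Y,X]\|_2^2=2\|gK-KG\|_2^2$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:minimax}
Let $L$ be a continuous function on pairs of states of a finite-dimensional system. Suppose that for every finitely supported prior on $\sigma$, some measurement of $\sigma^{\otimes k}$ outputs a state $\sigma'$ in the support with $\E L(\sigma,\sigma')\le c$. Then for every $c'>c$, a single measurement achieves $\E L(\sigma,\sigma')\le c'$ for all $\sigma$.
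\end{lemma}
\begin{proof}
Restrict inputs and outputs to a finite net. The expected loss is bilinear in the prior and the POVM, so the minimax theorem gives a POVM with expected loss at most $c$ at every point of the net. The expected loss is uniformly continuous in $\sigma$, uniformly over all POVMs, so it suffices to take the net fine enough.
\end{proof}

\subsection{Bilinear functions}

\begin{proof}[Proof of Theorem~\ref{thm:bilinear}]
Let $Y=W_\sigma$, so that the target is $f=\Tr(\rho Y)$. We first construct the two messages.

Write $W=\sum_aF_a\otimes W_a$, where the $F_a$ form an orthonormal basis of Hermitian $d\times d$ matrices. The coordinates of $Y$ are $\Tr(W_a\sigma)$, and $\sum_aW_a^2=\Tr_AW^2\le dI$. For any finitely supported prior, apply Lemma~\ref{lem:pgm} to the states $\sigma^{\otimes k}$ and the average of $W_a$ over the $k$ copies. Summing over $a$ gives $\E\|W_\sigma-W_{\sigma'}\|_2^2\le2d/k$. By Lemma~\ref{lem:minimax}, Bob can use $k$ copies to obtain $\hat Y=W_{\sigma'}$ such that, for every $\sigma$,
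\begin{equation}\label{eq:bob}
\|\hat Y\|\le1,\qquad\E\|\hat Y-Y\|_2^2\le3d/k .
\end{equation}

Alice measures $k$ copies separately with the one-copy standard POVM, and forms the classical shadow $\hat\rho=\frac1k\sum_i\big((d+1)\ket{u_i}\bra{u_i}-I\big)$. By~\cite{HKP20},
\begin{equation}\label{eq:alice}
\E\hat\rho=\rho,\qquad\E|\Tr(O(\hat\rho-\rho))|^2\le3\|O\|_2^2/k
\end{equation}
for Hermitian $O$. Splitting into Hermitian and anti-Hermitian parts extends this to all $O$.

\medskip
\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Alice and Bob exchange $\hat\rho$ and $\hat Y$.
\item Alice measures the observable $\hat Y$ on $k$ fresh copies and takes the mean $x$.
\item Bob measures the observable $W^{\hat\rho}$ on $k$ fresh copies and takes the mean $y$.
\item They return $\hat f=x+y-\Tr(\hat\rho\hat Y)$.
\end{enumerate}

Given the messages, the mean of $\hat f$ is
\[
\Tr(\rho\hat Y)+\Tr(\hat\rho Y)-\Tr(\hat\rho\hat Y)=f+\Tr\big((\hat\rho-\rho)(Y-\hat Y)\big).
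\]
The messages are independent, so by Eqs.~\eqref{eq:bob} and~\eqref{eq:alice} the last term has second moment at most $9d/k^2$.

Given the messages, $x$ and $y$ are independent, with variances at most $1/k$ and $\Tr(\sigma(W^{\hat\rho})^2)/k$. To bound the latter, fix a unit vector $\ket b$ of Bob's space and let $O_j=(I\otimes\bra j)W(I\otimes\ket b)$. Then
\[
\sum_j\|O_j\|_2^2=\Tr\big(W^2(I\otimes\ket b\bra b)\big)\le d,
\]
and Eq.~\eqref{eq:alice} gives
\[
\E\|W^{\hat\rho}\ket b\|^2=\|W^\rho\ket b\|^2+\sum_j\E|\Tr(O_j(\hat\rho-\rho))|^2\le1+3d/k .
\]
Averaging over the eigenvectors of $\sigma$ and adding the three contributions, we obtain
\[
\E(\hat f-f)^2\le\frac2k+\frac{12d}{k^2}.\qedhere
\]
\end{proof}

\subsection{Observables on several copies}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
The second moment formula of~\cite{PSW25} and \cite[Theorem~1.9]{PSTW25} gives an unbiased Hermitian estimator $\hat\rho$ from $n$ copies such that, for Hermitian $O$,
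\[
\Var\Tr(O\hat\rho)\le\frac2n\Tr(\rho O^2)+\frac{2}{n^{3/2}}\Tr(O^2)
=\sum_{i,j}\left(\frac{x_i+x_j}{n}+\frac2{n^{3/2}}\right)|O_{ij}|^2 .
\]
Here the entries are taken in an eigenbasis of $\rho$, and the $x_i$ are its eigenvalues. The eigenvalues of $\tau=(\rho+I/d)/2$ satisfy $x_i+x_j\le4\sqrt{d\tau_i\tau_j}$ and $1\le2d\sqrt{\tau_i\tau_j}$. So the variance is dominated by a form of the same shape as Eq.~\eqref{eq:key}:
\[
\Var\Tr(O\hat\rho)\le\gamma\Tr(O\sqrt\tau O\sqrt\tau),\qquad\gamma=\frac{4\sqrt d}{n}+\frac{4d}{n^{3/2}} .
\]

Each party sends $m$ independent estimates, and the referee evaluates $M$ on their tensor product. Expand each factor as its mean plus its error. This gives one term for each set $J\subseteq[2m]$ of error positions, and different terms are uncorrelated. Let $M_J$ be $M$ contracted with the true states outside $J$, so that $\|M_J\|\le1$.

Inequalities between positive semidefinite forms are preserved by tensor products. Hence the term for $J\neq\emptyset$ has variance at most
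\[
\gamma^{|J|}\Tr(M_J\sqrt{\tau_J}M_J\sqrt{\tau_J})\le\gamma^{|J|},
\]
where $\tau_J$ is the tensor product of the states $\tau$ for the positions in $J$. The total variance is at most $(1+\gamma)^{2m}-1$, which is below $\eps^2/3$ when $n\ge Cmd^{2/3}/\eps^2$.
\end{proof}

\section{Removing interaction}

\subsection{Learning the action of a PPT observable}

\begin{lemma}\label{lem:learn}
Let $M$ be Hermitian on $A\otimes B$ with $\|M\|\le1$ and $\|M^\Gamma\|\le1$. Let $d_A=\dim A$ and $\delta\in(0,1)$. From $O(\log^3(2d_A)\,\delta^{-2}\log(2/\delta))$ copies of any state $\sigma$ on $B$, one can find a state $\sigma'$ with $\|M_\sigma-M_{\sigma'}\|\le\delta$, with probability at least $0.95$.
\end{lemma}

We repeatedly improve a Hermitian guess $Y$ for $M_\sigma$ by estimating a high power of its error $Z=M_\sigma-Y$. The estimator is a long product of short averages, an idea suggested by the chain derivations of Kothari and Manohar~\cite{KM24}. Take $s$ blocks of $\ell$ copies of $B$, and define
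\[
\bar M_j=\frac1\ell\sum_{i\in\text{block }j}M_{AB_i}-Y\otimes I,\qquad
G=\bar M_s\cdots\bar M_1=\sum_{a,b}\ket a\bra b\otimes G_{ab}.
\]
The blocks are independent, so $G_{ab}$ has expectation $(Z^s)_{ab}$ in $\omega=\sigma^{\otimes s\ell}$.

\begin{lemma}\label{lem:chain}
Both $\sum_{a,b}\Tr(\omega G_{ab}^\dagger G_{ab})$ and $\sum_{a,b}\Tr(\omega G_{ab}G_{ab}^\dagger)$ are at most $\Tr(Z^2+I/\ell)^s$.
\end{lemma}
\begin{proof}
Reversing the order of the blocks turns $G$ into $G^\dagger$, so the two sums are equal. The first is $\Tr(G(I\otimes\omega)G^\dagger)$. Tracing out one block at a time, it equals $\Tr\Lambda^s(I)$, where
\[
\Lambda(X)=ZXZ+\frac1\ell\Psi(X),\qquad
\Psi(X)=\Tr_B\big(\Delta(X\otimes\sigma)\Delta\big),\qquad\Delta=M-M_\sigma\otimes I .
\]
The cross terms vanish because $\Delta_\sigma=0$.

The map $\Psi$ is completely positive, and $\Psi(X)=\Tr_B(M(X\otimes\sigma)M)-M_\sigma XM_\sigma$. Since $\|M\|\le1$, it is trace non-increasing. The bound on the partial transpose gives
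\[
\Psi(I)\le\Tr_B\big(M(I\otimes\sigma)M\big)=\Tr_B\big((M^\Gamma)^2(I\otimes\sigma^T)\big)\le I .
\]
Thus $\Psi$ is a contraction in the trace norm and in the operator norm. By interpolation, it is a contraction in every Schatten norm.

Expand $\Lambda^s(I)$ into words in the maps $X\mapsto ZXZ$ and $\Psi$. Consider a word in which the first map occurs $j\ge1$ times. Start from $\|I\|_\infty=1$, and at each occurrence use H\"older's inequality
\[
\|ZXZ\|_{q}\le\|Z\|_{2j}^2\|X\|_{q'},\qquad 1/q=1/q'+1/j .
\]
After $j$ occurrences we reach $q=1$, so the word has trace at most $\Tr Z^{2j}$. The word with $j=0$ has trace at most $\Tr I$. Therefore
\[
\Tr\Lambda^s(I)\le\sum_{j=0}^s\binom sj\ell^{j-s}\Tr Z^{2j}=\Tr(Z^2+I/\ell)^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Let $s$ be the least positive odd integer with $2^s\ge d_A$. Put $p=2s$, $\kappa=\delta/100$ and $\ell=\lceil5s/\kappa^2\rceil$. For every real $z$,
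\begin{equation}\label{eq:scalar}
(z^2+1/\ell)^s-z^p\le\tfrac14(z^p+\kappa^p).
\end{equation}
Indeed, the left side is nondecreasing in $|z|$, and it is at most $(e^{1/5}-1)z^p$ when $|z|\ge\kappa$.

\emph{One step.} Fix a finitely supported prior on $\sigma$ and a guess $Y$, and let $P=\E\Tr Z^p$. Perform the pretty good measurement on $s\ell$ copies, obtain $\sigma'$, and let $Z'=M_{\sigma'}-Y$. Apply Lemma~\ref{lem:pgm} to each $G_{ab}$ and sum. By Lemma~\ref{lem:chain} and Eq.~\eqref{eq:scalar},
\[
\E\|Z^s-Z'^s\|_2^2\le\tfrac12(P+d_A\kappa^p).
\]

For real $x,y$ we have $(x^{p-1}-y^{p-1})(x-y)\le2(x^s-y^s)^2$. When $xy\ge0$, this follows from $x^{p-1}y+xy^{p-1}\ge2x^sy^s$. When $xy<0$, the left side is at most $2(x^p+y^p)$, and $x^sy^s<0$ because $s$ is odd. Apply the inequality to all pairs of eigenvalues of $Z$ and $Z'$, weighted by the squared overlaps of the eigenvectors. Using the symmetry between $\sigma$ and $\sigma'$, we get
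\[
P-\E\Tr(Z^{p-1}Z')=\tfrac12\E\Tr\big((Z^{p-1}-Z'^{p-1})(Z-Z')\big)\le\E\|Z^s-Z'^s\|_2^2 .
\]
Hence $\E\Tr(Z^{p-1}Z')\ge\frac12(P-d_A\kappa^p)$.

Replace $Y$ by $Y+Z'/(4p)$, so that the new error is $Z-Z'/(4p)$. By H\"older's inequality, the trace of any word of length $p$ in $Z$ and $Z'$ has expected modulus at most $P$. Expanding the $p$-th power gives
\[
P_{\mathrm{new}}\le P-\tfrac14\E\Tr(Z^{p-1}Z')+\left(e^{1/4}-\tfrac54\right)P\le\tfrac{15}{16}P+\tfrac18d_A\kappa^p .
\]

\emph{Iteration.} Start from $Y=0$, where $P\le d_A$. Repeat the step on fresh copies, each time using the current posterior as the prior. The last inequality holds conditionally on the earlier outcomes, and hence also on average. After $\lceil16p\ln(1/\kappa)\rceil$ steps, $\E\Tr Z^p\le3d_A\kappa^p$. It follows that
\[
\E\|M_\sigma-Y\|\le(3d_A)^{1/p}\kappa\le\sqrt6\,\kappa .
\]

Output the state $\sigma'$ in the support of the prior that minimizes $\|M_{\sigma'}-Y\|$. Then $\E\|M_\sigma-M_{\sigma'}\|\le2\sqrt6\,\kappa<\delta/20$. Lemma~\ref{lem:minimax} removes the prior, and Markov's inequality gives the success probability. The number of copies is $O(s^2\ell\log(1/\kappa))$, as claimed.
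\end{proof}

\subsection{Simultaneous messages and metric entropy}

The POVM elements of an LOCC protocol are separable, so their partial transposes also form a POVM. Consequently, if the output of a protocol lies in $[-1,1]$, its mean is $\Tr(M\rho^{\otimes k}\otimes\sigma^{\otimes k})$ for a Hermitian $M$ with $\|M\|\le1$ and $\|M^\Gamma\|\le1$. The norm of the partial transpose is the same on either side, so both parties can use Lemma~\ref{lem:learn}.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
(a) Let $M$ be the accepting element, and apply Lemma~\ref{lem:learn} with $d_A=d^k$ and $\delta=1/20$. From $O(k^3\log^3d)$ copies of $\sigma^{\otimes k}$, Bob finds a state $\omega_B$ with $\|M_{\omega_B}-M_{\sigma^{\otimes k}}\|\le\delta$. Alice likewise finds $\omega_A$. They send classical descriptions of these states to the referee. With probability at least $0.9$, replacing one factor at a time gives
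\begin{equation}\label{eq:referee}
\big|\Tr(M\,\omega_A\otimes\omega_B)-\Tr(M\rho^{\otimes k}\otimes\sigma^{\otimes k})\big|\le2\delta .
\end{equation}
Since $2\delta<1/6$, the referee can decide the problem.

(b) For the first inequality, take the median of $O(\log(2/\eps))$ runs of an optimal protocol and clip it to $[-1,1]$. This uses $k'=O(k(W,\eps)\log(2/\eps))$ copies and fails with probability at most $\eps/2$. Its mean is therefore within $2\eps$ of $\Tr(\rho W_\sigma)$. Let $M$ be the corresponding operator. By Lemma~\ref{lem:learn} with $\delta=\eps$, Bob can use
\[
K=O\big(k'^4\log^3d\cdot\eps^{-2}\log(2/\eps)\big)
\]
copies of $\sigma$ to learn the function $\rho\mapsto\Tr(\rho W_\sigma)$ within $3\eps$, uniformly in $\rho$. With probability $0.95$, this identifies $\sigma$ within any family whose operators $W_\sigma$ are pairwise more than $6\eps$ apart. Among $L$ equally likely states in dimension $d^K$, identification succeeds with probability at most $d^K/L$. Hence $\mathcal H(W,6\eps)\le K\log_2d+1$.

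For the second inequality, let $\{\sigma_i\}$ attain $\mathcal H(W,\eps/4)$. By maximality, every $W_\sigma$ is within $\eps/4$ of some $W_{\sigma_i}$. The operator $\sum_i\ket i\bra i\otimes W_{\sigma_i}$ and its partial transpose have norm at most $1$. Alice applies Lemma~\ref{lem:learn} to it with $\delta=\eps/4$, and finds $\rho'$ with $|\Tr(W_{\sigma_i}(\rho-\rho'))|\le\eps/4$ for all $i$. Then $|\Tr(W_\sigma(\rho-\rho'))|\le3\eps/4$ for all $\sigma$. She sends $\rho'$ to Bob, who estimates $\Tr(W^{\rho'}\sigma)$ within $\eps/4$ from $O(1/\eps^2)$ copies.
\end{proof}

\section{An exponential advantage from multi-copy measurements}

Let $b=d^{2/5}$ and $N=d^{3/5}$. The following lemma is proved in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:random}
For large $d=2^{5j}$, there are projectors $P_x,Q_x$ on $\CC^d$ of rank $d/b$, indexed by $x\in[N]$, with the following properties. The operator $W=\frac1{11}\sum_xP_x\otimes Q_x$ satisfies $\|W\|\le1$ and $\|W^\Gamma\|\le1$. For every unit vector $u$,
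\[
\frac1N\sum_x\big|b\bra uP_x\ket u-1\big|\le\alpha:=Cd^{-1/10}\sqrt{\log d},
\]
and the same bound holds for the $Q_x$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
For the upper bound, both parties apply Lemma~\ref{lem:learn} to $W$ with $\delta=1/60$, and the referee proceeds as in Eq.~\eqref{eq:referee}.

For the lower bound, let $\rho_x=bP_x/d$ and $\sigma_x=bQ_x/d$. The value of $W$ is at least $1/11$ on $(\rho_x,\sigma_x)$, and equals $d^{-1/5}/11$ on $(I/d,I/d)$. So for large $d$ and uniformly random $x$, the transcripts of a successful protocol on these two inputs are at total variation distance at least $1/3$.

For any POVM $\{E_o\}$ on one copy, diagonalizing each $E_o$ and using $\sum_o\Tr E_o=d$ gives
\[
\E_x\sum_o\big|\Tr\big(E_o(\rho_x-I/d)\big)\big|\le\alpha ,
\]
and likewise for $\sigma_x$. Consider the hybrid experiment in which the first $j$ measured copies are maximally mixed and the others are $\rho_x$ or $\sigma_x$. In hybrids $j-1$ and $j$, the choice of the $j$-th measurement is independent of $x$. Their transcripts are therefore at distance at most $\alpha/2$. There are at most $2k$ measurements, so $k\alpha\ge1/3$.
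\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

Choose all the projectors independently and uniformly at random. The sum $\sum_xP_x\otimes Q_x$ has mean $\mu I$, where $\mu=N/b^2=d^{-1/5}$. By the matrix Chernoff bound~\cite{Tro15}, its norm exceeds $11$ with probability at most $d^2(e\mu/11)^{11}=o(1)$. Its partial transpose has the same distribution, so it obeys the same bound.

For $\zeta\in\{\pm1\}^N$, let $F_\zeta=\|\sum_x\zeta_x(P_x-I/b)\|$. The average in the lemma is at most $(b/N)\max_\zeta F_\zeta$. Each summand is centered, has norm at most $1$, and has second moment at most $I/b$. The matrix Bernstein inequality~\cite{Tro15} gives
\[
\E F_\zeta=O\left(\sqrt{(N/b)\log d}+\log d\right)=O\left(d^{1/10}\sqrt{\log d}\right).
\]

Write $P_x=U_xPU_x^\dagger$ with independent Haar unitaries $U_x$. Then $F_\zeta$ is $2\sqrt N$-Lipschitz with respect to the $\ell_2$ sum of the Hilbert--Schmidt metrics. An $L$-Lipschitz function of independent Haar unitaries exceeds its mean by $t$ with probability at most $e^{-\Omega(dt^2/L^2)}$~\cite{MM13}. Taking $t$ to be a large multiple of $N/\sqrt d=d^{1/10}$ allows a union bound over all $2^N$ sign vectors. Since $b/N=d^{-1/5}$, the claimed bound holds with probability $1-o(1)$. The same argument applies to the $Q_x$. \qed

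\end{document}
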